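\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}[section]
\newtheorem{lemma}[Th]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\sH}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\wtX}{\widetilde X}
\newcommand{\wh}{\widehat}
\newcommand{\wopt}{w^{\rm opt}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[Symmetry and singular value shrinkage]{How many symmetries does optimal singular value shrinkage need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The best weights to place on the singular vectors of a signal-plus-noise matrix depend on the unknown signal. Nadakuditi's OptShrink nevertheless computes them from the data, provided that the law of the noise is invariant under all left and right rotations. We ask how much of this symmetry is needed when nothing else is known about the noise except a bound on its norm. For a low-coherence rank-one signal well above the noise level, the smallest symmetry group that allows the optimal weight to be estimated to accuracy $\eps$ has order $\Theta(\eps^{-4})$. This does not depend on the size of the matrix, once both dimensions exceed a multiple of $\eps^{-2}$. The lower bound holds for every group and every estimator. The upper bound is attained by sign flips of blocks of rows and columns, with an explicit algorithm that works for any fixed rank.

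The algorithm comes from a shrinkage formula that is defined for every compact group and reduces to OptShrink for the full rotation group. When the noise is invariant under sign flips of individual rows and columns, the formula attains the optimal rate $n^{-1/2}$ for every well-separated outlier, under otherwise arbitrary dependence.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe the real $n\times m$ matrix
\begin{equation}\label{eq:model}
\wtX=S+X,\qquad S=\sum_{i=1}^r\theta_iu_iv_i^T,
\end{equation}
where $S$ is a deterministic signal with singular values $\theta_1\ge\dots\ge\theta_r>0$ and $X$ is random noise. Write $\wtX=\sum_i\wh\sigma_i\wh u_i\wh v_i^T$ for the singular value decomposition (SVD). Among estimates that reweight its leading $\wh r$ terms, the squared error ${\rm SE}(w)=\|S-\sum_{i\le\wh r}w_i\wh u_i\wh v_i^T\|_F^2$ is minimized by the \emph{oracle weights} $\wopt_i=\wh u_i^TS\wh v_i$, and
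\[
{\rm SE}(w)-{\rm SE}(\wopt)=\sum_{i\le\wh r}(w_i-\wopt_i)^2 .
\]
Nadakuditi \cite{N}, building on \cite{BGN}, showed that the oracle weights of the outlying singular values can be recovered from $\wtX$ alone. His OptShrink algorithm returns $-2\wh D(\wh\sigma_i)/\wh D'(\wh\sigma_i)$, where $\wh D$ is the $D$-transform of the remaining singular values. The noise spectrum may be unknown and the noise entries may be dependent. What makes this possible is a symmetry: the law of $X$ is assumed invariant under $O(n)\times O(m)$.

\subsection{Denoising under a prescribed symmetry}
Some assumption of this kind is unavoidable, since without one a multiple of $S$ could be moved into $X$. But full rotational invariance is a strong requirement, and it fails as soon as some rows are noisier than others. This raises the following question.
\begin{quote}
Suppose that we know only that the noise is bounded and that its law is invariant under a group $\Gamma\subset O(n)\times O(m)$. How large must $\Gamma$ be for the oracle weights to be observable, and what replaces $-2\wh D/\wh D'$?
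\end{quote}
One might expect $\Gamma$ to have to grow with the matrix, because noise that is invariant under a bounded group still has order $nm$ free parameters and we see one sample. We show that it does not.

\subsection{Form of the estimator}\label{sec:form}
Put
\[
\sH(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad
\psi_i=\frac1{\sqrt2}\begin{pmatrix}\wh u_i\\ \wh v_i\end{pmatrix}.
\]
If $\wh\sigma_i>\|X\|$, then $G=(\wh\sigma_iI-\sH(X))^{-1}$ is positive definite. The vector $s=\sH(S)\psi_i$ lies in the signal space and satisfies
\[
\psi_i=Gs,\qquad \wopt_i=s^TGs .
\]
We can observe $\psi_i^TT\psi_i=s^TGTGs$ for any matrix $T$ of our choice. If $T$ commutes with $\Gamma$, the symmetry suggests that both quadratic forms in $s$ are close to their group averages. We therefore choose $T$ so that $GTG$ and $G$ have the same group average, and estimate $G$ from the data.

\subsection{Contributions}
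Theorem \ref{th:count} determines the required order of $\Gamma$ up to a constant factor. It also shows that no amount of symmetry among the columns alone is enough. Theorem \ref{th:general} analyzes the estimator just described for every compact group. Theorem \ref{th:few} gives a trimmed version with an error bound that is free of $n$ and $m$. All three are finite-sample statements, and none assumes a limiting noise spectrum.

Earlier data-driven shrinkers rely on isotropy, on independence, or on side information. White noise is treated in \cite{SN,GD}. Su and Wu \cite{SW} extend OptShrink to separable noise covariances, with randomly drawn signal vectors. The whitening methods of \cite{LR,GLR} use an estimate of the noise covariance, and \cite{BDF} uses unbiased risk estimation for independent entries from an exponential family. For independent entries with a variance profile, Bigot and Male \cite{BM} locate the outliers, Bao, Cheong, Li and Qiu \cite{BCLQ} estimate the $\theta_i$ without knowing the profile, and Landa et al.\ \cite{L} equalize the profile using the diagonal of the resolvent. The last two works allow asymmetric entries, so their models are not contained in ours. On the other hand, we make no independence assumption at all. Sign flips have been used to select the rank \cite{HSD}, and general groups and small subgroups have been studied in invariance-based testing \cite{D,KH}. We know of no earlier result on estimating the oracle under a general group, or on how large that group must be.

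Several of our tools are borrowed. The reduction to quadratic forms in the resolvent follows \cite{BGN}. Our equation for $T$ has the algebraic form of Rao's MINQUE equations for variance components \cite{R}. Small spaces of four-wise independent signs, and their use for quadratic forms, come from \cite{ABI,AMS}.

Section \ref{sec:main} states the results and the algorithm, and Section \ref{sec:disc} discusses them. The proofs occupy Sections \ref{sec:pgeneral}--\ref{sec:pcount}.

\section{Main results and a new algorithm}\label{sec:main}

\subsection{Setup and notation}
Let $n\le m$ and $N=n+m$. We write $\|\cdot\|$ for the operator norm (the Euclidean norm for vectors), $\|\cdot\|_F$ for the Frobenius norm with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_*$ for the nuclear norm.

Let $\Gamma$ be a closed subgroup of $O(n)\times O(m)$. We regard its elements as $N\times N$ matrices $g=\diag(g_1,g_2)$ and write $\E_g$ for the Haar average. The noise is \emph{$\Gamma$-invariant} if $g_1Xg_2^T$ has the law of $X$ for every $g\in\Gamma$. This law is unknown and may be chosen with knowledge of $S$. The map
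\[
\cP(A)=\E_g\,g^TAg
\]
is the orthogonal projection onto the matrices that commute with $\Gamma$. It preserves the trace and the semidefinite order, and it contracts all three norms. Let $\cA$ be the space of symmetric matrices that commute with $\Gamma$.

Partition the $N$ coordinates into blocks, each consisting only of rows or only of columns, and let $P_1,\dots,P_k$ be the coordinate projections onto the blocks. A \emph{block sign group} is a group of matrices $g=\sum_as_aP_a$, $s_a=\pm1$, in which every product of two or of four signs with distinct indices has mean zero. For such a group, $\cP(A)=\sum_aP_aAP_a$. The group of all $2^k$ sign patterns is an example, and we recall in Section \ref{sec:pcount} an example with at most $4k^2$ elements.

\subsection{Theoretical results}
Fix a coherence constant $\mu$. Call $S=\theta uv^T$ \emph{$\eps$-admissible} if $\theta\in[3,4]$ and the unit vectors $u,v$ lie within Euclidean distance $\eps$ of the cubes $\{\|x\|_\infty^2\le\mu/n\}$ and $\{\|x\|_\infty^2\le\mu/m\}$, respectively. We say that the oracle is \emph{$\eps$-observable under $\Gamma$} if some measurable function $\wh w$ satisfies
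\begin{equation}\label{eq:obs}
\PP\big(|\wh w(\wtX)-\wopt_1|>\eps\big)\le\tfrac1{10}
\end{equation}
for every $\eps$-admissible $S$ and every $\Gamma$-invariant $X$ with $\|X\|\le1$ almost surely.

\begin{Th}[Number of symmetries]\label{th:count}
There is an absolute constant $\mu_0$ such that, for each $\mu\ge\mu_0$, there are $c,C,\eps_0>0$ for which the following holds for all $\eps\le\eps_0$ and all $n\le m$.

\noindent a) If $n\ge C\eps^{-2}$, the oracle is $\eps$-observable under a block sign group of order at most $C\eps^{-4}$.

\noindent b) If the oracle is $\eps$-observable under a closed subgroup $\Gamma$ of $O(n)\times O(m)$, then $n\ge c\eps^{-2}$ and the group $\Gamma_1=\{g_1:g\in\Gamma\}$ has at least $c\eps^{-4}$ elements.
\end{Th}

We turn to the estimators, for general rank. Like OptShrink, they take the number $\wh r$ of outliers as an input. Their guarantees hold on the event
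\begin{equation}\label{eq:event}
\cE=\big\{\|X\|\le1,\ \ \wh\sigma_{\wh r+1}\le1,\ \ \wh\sigma_{\wh r}\ge\gamma\big\},\qquad\gamma>1 .
\end{equation}
The level $1$ is only a normalization: the estimators are homogeneous of degree one in $\wtX$ and do not use it. By Weyl's inequalities, $\wh r\le r$ on $\cE$, and the first condition implies the other two when $\wh r=r$ and $\theta_r\ge\gamma+1$. Repeated singular values and additional weak signal components are allowed. On $\cE$ we have $\wopt_i\ge\gamma-1>0$ for $i\le\wh r$, so the positivity constraint imposed in \cite{N} is inactive. In the next two theorems and their proofs, $C$ denotes constants that depend only on $r$, $\gamma$ and an upper bound for $\theta_1$.

For $i\le\wh r$ put
\[
\wh X=\sum_{j>\wh r}\wh\sigma_j\wh u_j\wh v_j^T,\qquad \wh G_i=(\wh\sigma_iI-\sH(\wh X))^{-1},
\]
and define
\begin{equation}\label{eq:est}
\wh w_i=\psi_i^T\wh T_i\psi_i,\qquad\text{where }\wh T_i\in\cA\text{ solves }\quad\cP(\wh G_i\wh T_i\wh G_i)=\cP(\wh G_i).
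\end{equation}
To state the error bound, let $W=\diag([u_1\cdots u_r],[v_1\cdots v_r])\in\R^{N\times2r}$ and
\[
R=\cP(WW^T),\qquad \Delta_g(A)=W^T\big(g^TAg-\cP(A)\big)W .
\]
Let $\kappa=\|R\|$ and $d=\dim\cA$, and let $\lambda$ be the least number such that $\E_g\|\Delta_g(A)\|_F^2\le\lambda\|A\|_F^2$ for all symmetric $A$.

\begin{Th}[Shrinkage under an arbitrary group]\label{th:general}
Let $X$ be $\Gamma$-invariant, $\gamma>1$ and $i\le\wh r$.

\noindent a) On $\cE$ the equation in \eqref{eq:est} has a unique solution, and
\[
\E\big[\mathbf 1_{\cE}\,|\wh w_i-\wopt_i|\big]\le C\sqrt N\,\big(\sqrt\lambda+\kappa+\sqrt{\kappa\lambda d}\,\big).
\]

\noindent b) If $\Gamma=O(n)\times O(m)$, then $\wh w_i=-2\wh D(\wh\sigma_i)/\wh D'(\wh\sigma_i)$, where
\[
\wh D(z)=\tfrac1n\Tr z(z^2I-\wh X\wh X^T)^{-1}\cdot\tfrac1m\Tr z(z^2I-\wh X^T\wh X)^{-1}.
\]

\noindent c) If $\Gamma$ is a block sign group whose blocks are single rows and single columns, then
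\begin{equation}\label{eq:had}
\wh w_i=(\psi_i\odot\psi_i)^T(\wh G_i\odot\wh G_i)^{-1}\diag(\wh G_i),
\end{equation}
where $\odot$ is the entrywise product and $\diag(\wh G_i)$ is the vector of diagonal entries. If moreover $\|u_j\|_\infty^2\le\mu/n$ and $\|v_j\|_\infty^2\le\mu/m$ for all $j$, then
\[
\E\big[\mathbf 1_{\cE}\,|\wh w_i-\wopt_i|\big]\le C\mu^{3/2}\,\frac mn\,\frac1{\sqrt n}.
\]
\end{Th}

The formula in b) is OptShrink, except that \cite{N} deletes the leading $\wh r$ singular values and we set them to zero. Part c) covers bi-orthogonally invariant noise, and independent symmetric entries with arbitrary variances. The class of noise laws it covers is closed under independent sums, odd entrywise maps such as clipping, and entrywise multiplication by any independent matrix. For bounded $m/n$ and a large fixed $\mu$, Theorem \ref{th:count}-b) shows that the rate $n^{-1/2}$ cannot be improved even under full rotational invariance.

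\subsection{A new algorithm for groups of bounded order}
The bound in Theorem \ref{th:general}-a) contains $\sqrt N$, so it says nothing about a fixed group and a large matrix. With few blocks there is also a new difficulty. The noise can steer much of $\psi_i$ into a single block, and on that block $\wh G_i$ is a poor substitute for the noise resolvent. The following procedure reduces the weight of such blocks.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Shrinkage under a block sign group.
\smallskip\hrule
\begin{enumerate}
\item Input: $\wtX$, $\wh r$, the blocks $P_1,\dots,P_k$, and a tolerance $\tau>0$.
\item Compute $h_a=\sum_{j\le\wh r}\|P_a\psi_j\|^2$, $\ \omega_a=(1-h_a/\tau)_+$ and $\Omega=\sum_a\omega_aP_a$.
\item For each $i\le\wh r$, put $\wh F=\cP(\wh G_i)^{-1}$ and $\wh\Phi(T)=\wh F\,\cP(\wh G_iT\wh G_i)\,\wh F-T$, and find the block diagonal symmetric solution of
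\begin{equation}\label{eq:trim}
\wh T=\Omega\big(\wh F-\wh\Phi(\wh T)\big).
\end{equation}
\item Set $\wh w_i^{\,\tau}=\psi_i^T\wh T\psi_i$, or $0$ if step (3) does not define a unique $\wh T$.
\item Return $\sum_{i\le\wh r}\wh w_i^{\,\tau}\,\wh u_i\wh v_i^T$.
\end{enumerate}
\hrule\medskip

When $\Omega=I$, equation \eqref{eq:trim} is the equation in \eqref{eq:est}.

\begin{Th}[Dimension-free accuracy]\label{th:few}
Let $X$ be invariant under a block sign group, and suppose that
\[
\gamma>\gamma_*:=\sqrt{(5+4\sqrt2)/7}=1.233\ldots
\]
Suppose that for some $\eta>0$ the block energies $e_a=\|P_aW\|_F^2$ of the signal satisfy
\begin{equation}\label{eq:spread}
\sum_a(e_a-\eta^2)_+\le\eta .
\end{equation}
Then on $\cE$ the fixed point iteration for \eqref{eq:trim} converges geometrically to its unique solution, and for all $\tau>0$ and $i\le\wh r$,
\[
\PP\big(\cE\cap\{|\wh w_i^{\,\tau}-\wopt_i|>C\tau\}\big)\le C\eta^2/\tau^2 .
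\]
\end{Th}

If the signal is spread evenly over the $k$ blocks, we may take $\eta$ of order $k^{-1/2}$. The error is then of order $k^{-1/2}$, whatever the sizes of the blocks and whatever the noise does inside them.

\section{Discussion and extensions}\label{sec:disc}

\subsection{OptShrink is inconsistent under sign symmetry}
Let $n=m=2l$. Take $X$ diagonal, with $l$ zeros followed by $l$ independent random signs, and let $S=2uu^T$, where $u$ is constant on the first $l$ coordinates and zero elsewhere. This noise is invariant under all sign flips. Here $\wopt_1=2$, and \eqref{eq:had} returns exactly $2$. The $D$-transform is $\phi^2$ with $\phi(z)=\frac12\big(\frac1z+\frac z{z^2-1}\big)$, so the OptShrink weight tends to $-\phi(2)/\phi'(2)=42/29$.

\subsection{Symmetry by design}
Suppose that the signal can be modulated before the noise is added, so that we record $g_1Sg_2^T+X$ for a known random $g\in\Gamma$ independent of $X$. Demodulation gives $S+g_1^TXg_2$, in which the noise is $\Gamma$-invariant whatever $X$ was. In the setting of Theorem \ref{th:count}, $4\log_2(1/\eps)+O(1)$ random bits therefore bring the squared error within $\eps^2$ of the oracle's, with probability at least $9/10$, against any fixed matrix $X$ of norm at most one.

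\subsection{Origin of the exponent}
The lower bound can be summarized informally as follows. Suppose that the orbit of $u$ has $M$ points and is spread over $k$ dimensions. The noise can have a random covariance whose fluctuation in the direction $u$ is mistaken for signal. An isotropic perturbation on the $k$ dimensions gives a fluctuation of size $k^{-1/2}$. A perturbation built from the $M$ orbit points gives one of size $(k/M)^{1/2}$. One of these is at least $M^{-1/4}$.

\subsection{Extensions}
For outliers between $1$ and $\gamma_*$ times the noise level, we have the guarantee of Theorem \ref{th:general}-c), which needs only $O(N^2)$ symmetries. We do not know whether a bounded group suffices in that range. We have compared only with the oracle on the leading $\wh r$ components, have not addressed the choice of $\wh r$, and have made no attempt to optimize constants.

\section{Proof of Theorem \ref{th:general}}\label{sec:pgeneral}

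\subsection{Preliminaries}\label{sec:prelim}
This subsection is also used for Theorem \ref{th:few}.

An invariant $X$ has the law of $g_1^TXg_2$, where $g$ is Haar distributed and independent of $X$. Multiplying the observation by $g_1$ on the left and $g_2^T$ on the right replaces $\psi_i$ by $g\psi_i$ and $\wh G_i$ by $g\wh G_ig^T$. This changes neither estimator, and it preserves $\wopt_i$ if $S$ is transformed as well. After conditioning on $X$, we may therefore assume that $H=\sH(X)$ is deterministic, that $\|H\|\le1$, and that
\[
\widetilde H:=\sH(\wtX)=H+W_g\Theta W_g^T,\qquad W_g=gW,\quad\Theta=\sH(\diag(\theta_1,\dots,\theta_r)).
\]
Now $g$ is the only source of randomness and $\cE$ is a subset of $\Gamma$. We write $\Delta=\Delta_g$. The bounds below hold for every choice of singular vectors in case of ties.

Let $G(z)=(zI-H)^{-1}$ and $J=[\gamma,\theta_1+1]$. On $J$ the matrices $G$, $G'$ and $G^{-1}$ have norm at most $C$. Fix $i\le\wh r$ and drop it from the notation, writing $\sigma=\wh\sigma_i$. On $\cE$ we have $\sigma\in J$ and
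\[
\psi=G(\sigma)W_gy,\qquad\wopt=y^TW_g^TG(\sigma)W_gy,\qquad\text{where }y=\Theta W_g^T\psi,\quad\|y\|\le\theta_1 .
\]
Hence, for any symmetric $T$ and with $G=G(\sigma)$,
\begin{equation}\label{eq:key}
\psi^TT\psi-\wopt=y^T\Delta(GTG-G)\,y+y^TW^T\cP(GTG-G)Wy .
\end{equation}

Let $\psi_j^-=(\wh u_j^T,-\wh v_j^T)^T/\sqrt2$, an eigenvector of $\widetilde H$ with eigenvalue $-\wh\sigma_j$. On $\cE$ the matrix $\wh G$ is positive definite, $\|\wh G\|+\|\wh G^{-1}\|\le C$, and
\begin{equation}\label{eq:L}
L:=\wh G-G=G\Big(W_g\Theta W_g^T-\sum_{j\le\wh r}\wh\sigma_j\big(\psi_j\psi_j^T-\psi_j^-(\psi_j^-)^T\big)\Big)\wh G,\qquad\|L\|_*\le C .
\end{equation}

\begin{lemma}\label{lem:var}
For a block sign group and any complex matrix $A$,
\[
\E\|\Delta(A)\|_F^2\le2\|RA\|_F\|AR\|_F .
\]
In particular $\lambda\le2\kappa^2$. Moreover, if $\sum_\alpha A_\alpha A_\alpha^*$ and $\sum_\alpha A_\alpha^*A_\alpha$ have norm at most $\Lambda^2$, then
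\[
\sum_\alpha\E\|\Delta(A_\alpha)\|_F^2\le2\Lambda^2\|R\|_F^2 .
\]
\end{lemma}

\begin{proof}
We have $\Delta(A)=\sum_{a\ne b}s_as_bW^TP_aAP_bW$, and the variables $s_as_b$, $a<b$, are orthonormal. Thus
\[
\E\|\Delta(A)\|_F^2\le2\sum_{a,b}\|W^TP_aAP_bW\|_F^2=2\Tr(RARA^*).
\]
All three claims follow by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of part a)}
For positive definite $G$, the map $T\mapsto\cP(GTG)$ is self-adjoint on $\cA$ and satisfies
\begin{equation}\label{eq:coercive}
\langle T,\cP(GTG)\rangle=\|G^{1/2}TG^{1/2}\|_F^2\ge\|G^{-1}\|^{-2}\|T\|_F^2 .
\end{equation}
This gives the existence and uniqueness of $\wh T$. It also defines, for $z\in J$, a deterministic $T(z)\in\cA$ with $\cP(G(z)T(z)G(z))=\cP(G(z))$. Applying \eqref{eq:coercive} to this equation and to its derivative gives
\[
\|T(z)\|_F+\|T'(z)\|_F\le C\sqrt N .
\]
To handle the randomness of $\sigma$ we use the following consequence of $f(z)=f(\gamma)+\int_\gamma^zf'$, valid for a smooth random function $f$ with values in a Euclidean space:
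\begin{equation}\label{eq:sup}
\E\sup_J\|f\|^2\le C\sup_J\big(\E\|f\|^2+\E\|f'\|^2\big).
\end{equation}
For $T=T(\sigma)$ the last term of \eqref{eq:key} vanishes. By \eqref{eq:sup} and the definition of $\lambda$,
\begin{equation}\label{eq:ideal}
\E\big[\mathbf 1_\cE|\psi^TT\psi-\wopt|\big]\le C\,\E\sup_J\|\Delta(GTG-G)\|_F\le C\sqrt{N\lambda}.
\end{equation}
Since $\wh T-T\in\cA$, the remaining error satisfies
\begin{equation}\label{eq:plug}
|\psi^T(\wh T-T)\psi|\le\|\wh T-T\|_F\,\|\cP(\psi\psi^T)\|_F .
\end{equation}

Consider the first factor. Subtracting the equations for $\wh T$ and $T$ gives
\[
\cP\big(\wh G(\wh T-T)\wh G\big)=\cP(L-LT\wh G-GTL),
\]
so $\|\wh T-T\|_F\le C(1+\|TL\|_F)$ by \eqref{eq:coercive}. Each of $\psi_j,\psi_j^-$ in \eqref{eq:L} has the form $G(z')W_gy'$ with $|z'|\ge\gamma$ and $\|y'\|\le\theta_1$. Expanding $G(z')$ in powers of $H$, we obtain
\[
\|TL\|_F\le C\sum_{p\ge0}\gamma^{-p}\sup_{z\in J}\|T(z)G(z)H^pW_g\|_F .
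\]
For deterministic $A$ we have $\E\|AW_g\|_F^2=\Tr(ARA^T)\le\kappa\|A\|_F^2$. Using \eqref{eq:sup}, Minkowski's inequality and $\kappa N\ge\Tr R=2r$, we conclude that
\begin{equation}\label{eq:f1}
\E\big[\mathbf 1_\cE\|\wh T-T\|_F^2\big]\le C\kappa N .
\end{equation}

For the second factor, let $A_1,\dots,A_d$ be an orthonormal basis of $\cA$. The coordinates of $\cP(\psi\psi^T)$ in this basis are
\[
\psi^TA_\alpha\psi=y^T\Delta(GA_\alpha G)y+\big\langle A_\alpha,\,G\,\cP(Wyy^TW^T)\,G\big\rangle .
\]
Here $0\preceq\cP(Wyy^TW^T)\preceq\theta_1^2R$ and $\|R\|_F^2\le2r\kappa$. Apply \eqref{eq:sup} to $f=(\Delta(GA_\alpha G))_{\alpha\le d}$, and Bessel's inequality to the second terms. This gives
\begin{equation}\label{eq:f2}
\E\big[\mathbf 1_\cE\|\cP(\psi\psi^T)\|_F^2\big]\le C(\lambda d+\kappa).
\end{equation}
Part a) follows from \eqref{eq:ideal}--\eqref{eq:f2} and the Cauchy--Schwarz inequality.

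\subsection{Proof of parts b) and c)}
In case b), $\wh T=\diag(t_1I_n,t_2I_m)$ and $\wh w=(t_1+t_2)/2$. Let $\phi_1(x_1,x_2)$ and $\phi_2(x_1,x_2)$ be the normalized traces of the two diagonal blocks of $(\diag(x_1I_n,x_2I_m)-\sH(\wh X))^{-1}$. Block inversion gives $\phi_1\phi_2=\wh D(\sqrt{x_1x_2})$. The equation in \eqref{eq:est} says that
\[
(t_1\partial_{x_1}+t_2\partial_{x_2})\log\phi_j=-1\quad\text{at }x_1=x_2=\sigma,\qquad j=1,2 .
\]
The sum of these two equations is $\frac12(t_1+t_2)\wh D'(\sigma)/\wh D(\sigma)=-2$.

In case c), $\wh T$ is diagonal, and its diagonal $t$ solves $(\wh G\odot\wh G)t=\diag(\wh G)$. This is \eqref{eq:had}. The error bound follows from part a), since $d=N\le2m$, $\kappa\le r\mu/n$, $\mu\ge1$ and $\lambda\le2\kappa^2$. \qed

\section{Proof of Theorem \ref{th:few}}\label{sec:pfew}

We keep the notation of Section \ref{sec:prelim}. We may assume $\tau\ge\eta$, as the probability bound is otherwise trivial. Since $\sum_ae_a=2r$, condition \eqref{eq:spread} gives
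\begin{equation}\label{eq:R}
\|R\|_F^2\le\sum_ae_a^2\le C\eta^2 .
\end{equation}

\subsection{A contraction in operator norm}
For $z\in J$ put $F=\cP(G)^{-1}$ and $G^\circ=G-\cP(G)$, and for $T\in\cA$ put
\[
\Phi(T)=F\,\cP(GTG)\,F-T=F\,\cP(G^\circ TG^\circ)\,F .
\]
The second expression shows that $\Phi$ preserves the semidefinite order. The next lemma is a variant of the matrix Kantorovich inequality \cite{MO}.

\begin{lemma}\label{lem:contr}
For $z\in J$ and $T\in\cA$ we have $\|\Phi(T)\|\le q\|T\|$, where
\[
q=\frac{(\gamma^2+1)^2}{8\gamma^2(\gamma^2-1)}<1 .
\]
On $\cE$ the same bound holds for $\wh\Phi$.
\end{lemma}

\begin{proof}
By order preservation it suffices to show that $\Phi(I)\preceq qI$. Let $V=z^2(z^2I-H^2)^{-1}$ and $\nu=\gamma^2/(\gamma^2-1)$. Then $I\preceq V\preceq\nu I$, so $V^2\preceq(1+\nu)V-\nu I$. No block mixes rows with columns, so $\cP$ annihilates odd functions of $H$. With $\bar V=\cP(V)$, it follows that
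\[
\cP(G)=\bar V/z,\qquad\cP(G^2)=\cP(2V^2-V)/z^2 .
\]
Therefore
\[
\Phi(I)\preceq(1+2\nu)\bar V^{-1}-2\nu\bar V^{-2}-I\preceq\Big(\frac{(1+2\nu)^2}{8\nu}-1\Big)I=qI .
\]
The inequality $q<1$ reads $7\gamma^4-10\gamma^2-1>0$, that is, $\gamma>\gamma_*$. On $\cE$ we have $\|\wh X\|\le1$, so the argument applies to $\wh\Phi$ too.
\end{proof}

This proves the assertion about the iteration. For any $\omega\in[0,1]^k$, the matrix $\Omega=\sum_a\omega_aP_a$ commutes with $\cA$, and the equation $T=\Omega(F-\Phi(T))$ has the solution
\begin{equation}\label{eq:neumann}
T_\omega(z)=\sum_{j\ge0}(-1)^j(\Omega\Phi)^j(\Omega F).
\end{equation}
The equation and its derivative in $z$ give $\|T_\omega(z)\|+\|T_\omega'(z)\|\le C$, uniformly in $\omega$ and $z\in J$.

\subsection{The plug-in error and the bias}
Work on $\cE$. Let $\omega$ be the weights of Algorithm 1, and evaluate $G$, $F$, $\Phi$ and $T=T_\omega$ at $\sigma$. Subtracting the equations for $\wh T$ and $T$ gives
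\[
\wh T-T=\sum_{j\ge0}(-1)^j(\Omega\wh\Phi)^j(\Omega\,\Xi),\qquad\Xi=\wh F-F-(\wh\Phi-\Phi)(T).
\]
We have $\wh F-F=-\wh F\cP(L)F$, so \eqref{eq:L} and a telescoping sum give $\|\Xi\|_*\le C$. Factor $\Omega\wh\Phi=\mathcal L\mathcal N$, where $\mathcal L(A)=\Omega\wh FA\wh F$ and $\mathcal N(A)=\cP(\wh G^\circ A\wh G^\circ)$. Both maps are self-adjoint on $\cA$, and hence so is $(\mathcal L\mathcal N)^j\mathcal L$. Thus
\[
\psi^T(\wh T-T)\psi=\sum_{j\ge0}(-1)^j\big\langle(\Omega\wh\Phi)^j\mathcal L\big(\cP(\psi\psi^T)\big),\ \wh F^{-1}\Xi\wh F^{-1}\big\rangle .
\]
The trimming ensures that $\|\Omega\,\cP(\psi\psi^T)\|\le\max_a\omega_ah_a\le\tau$. By Lemma \ref{lem:contr},
\[
|\psi^T(\wh T-T)\psi|\le C\tau .
\]

Next, the equation for $T$ gives
\[
\cP(GTG-G)=F^{-1}(T+\Phi(T)-F)F^{-1}=-(I-\Omega)F^{-1}(F-\Phi(T))F^{-1}.
\]
Since $1-\omega_a=\min(1,h_a/\tau)$ and $\sum_ah_a=\wh r$, the last term of \eqref{eq:key} is bounded in absolute value by
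\[
C\sum_a(1-\omega_a)e_a\le C(\wh r\eta^2/\tau+\eta)\le C\tau .
\]
We have shown that, on $\cE$,
\begin{equation}\label{eq:reduce}
|\wh w^{\,\tau}-\wopt|\le C\tau+C\|\Delta(G(\sigma))\|+C\big\|\Delta\big(G(\sigma)T_\omega(\sigma)G(\sigma)\big)\big\| .
\end{equation}
Lemma \ref{lem:var} cannot yet be applied, because $\sigma$ and $\omega$ depend on $g$.

\subsection{Concentration of $\sigma$ and $\omega$}
Let $\mathcal C$ be the circle with diameter $[(1+\gamma)/2,\ \theta_1+\gamma]$. It encloses $J$ and has distance at least $(\gamma-1)/2$ from $J\cup(-\infty,1]$. Define
\[
\xi(g)=\oint_{\mathcal C}\Big[\|\Delta_g(G(z))\|_F+\Big(\sum_a\|\Delta_g(G(z)P_aG(z))\|_F^2\Big)^{1/2}\Big]|dz| .
\]
Lemma \ref{lem:var} applies to the family $(GP_aG)_a$ with $\Lambda=\|G\|^2$. Together with \eqref{eq:R} and Cauchy's formula, it gives
\begin{equation}\label{eq:xi}
\E\xi^2\le C\eta^2,\qquad\sup_J\|\Delta_g(G)\|\le C\xi(g).
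\end{equation}

\begin{lemma}\label{lem:stable}
Let $h=(h_a)_{a\le k}$. For $g,g'\in\cE$,
\[
|\sigma(g)-\sigma(g')|+\|h(g)-h(g')\|\le C\big(\xi(g)+\xi(g')\big).
\]
\end{lemma}

\begin{proof}
Put $M_g(z)=W_g^TG(z)W_g$, so that $M_g-M_{g'}=\Delta_g(G)-\Delta_{g'}(G)$. For $z\in J$, the matrix $M_g^{-1}$ is the Schur complement of the positive definite matrix $zI-H$ onto the range of $W_g$, and $\|M_g^{-1}\|\le C$. Consequently $\widetilde H-zI$ and $\Theta-M_g(z)^{-1}$ have the same numbers of positive and of zero eigenvalues. The $i$-th largest eigenvalue $f_g(z)$ of the latter matrix thus vanishes at $z=\sigma(g)$. Since $W_g^TG^2W_g\succeq M_g^2$, we have
\[
(M_g^{-1})'=M_g^{-1}W_g^TG^2W_gM_g^{-1}\succeq I,
\]
so $f_g$ decreases at rate at least one. By Weyl's inequality and \eqref{eq:xi},
\[
|\sigma(g)-\sigma(g')|\le|f_g(\sigma(g'))|\le\sup_J\|M_g^{-1}-M_{g'}^{-1}\|\le C(\xi(g)+\xi(g')).
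\]

For $z\in\mathcal C$ the Woodbury identity gives $(zI-\widetilde H)^{-1}=G+GW_gK_gW_g^TG$, where
\[
K_g=(\Theta^{-1}-M_g)^{-1}=\Theta+\Theta W_g^T(zI-\widetilde H)^{-1}W_g\Theta .
\]
The last expression shows that $\|K_g\|\le C$ for $g\in\cE$. The eigenvalues of $\widetilde H$ inside $\mathcal C$ are $\wh\sigma_1,\dots,\wh\sigma_{\wh r}$, and $H$ has none there. Hence
\[
h_a(g)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\Tr\big(K_g\,W_g^TGP_aGW_g\big)\,dz .
\]
Subtract the same formula for $g'$. The change in the second factor is $\Delta_g(GP_aG)-\Delta_{g'}(GP_aG)$, which is controlled by the second term in $\xi$. The change in the first factor is $K_g(M_g-M_{g'})K_{g'}$. It is controlled by the first term in $\xi$, because $\sum_a\|W_g^TGP_aGW_g\|_F\le\|GW_g\|_F^2\le C$.
\end{proof}

Choose $\delta_0>0$, depending only on $\gamma$, with $q(1+\delta_0)<1$. Let $\cE'=\cE\cap\{\xi\le c_0\tau\}$ for a small constant $c_0$. By \eqref{eq:xi}, $\PP(\cE\setminus\cE')\le C\eta^2/\tau^2$, so we are done if $\cE'$ is empty. Otherwise fix one element $g_0\in\cE'$, and put $z_0=\sigma(g_0)$ and $\omega^0=\omega(g_0)$. These quantities are deterministic. The map $h\mapsto\omega$ is $\tau^{-1}$-Lipschitz, so for $c_0$ small enough Lemma \ref{lem:stable} gives
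\begin{equation}\label{eq:close}
|\sigma-z_0|\le\tau,\qquad\|\omega-\omega^0\|\le\delta_0\qquad\text{on }\cE'.
\end{equation}

\subsection{A bound that is uniform in the weights}
Evaluate $G$, $F$, $\Phi$ and $T_\omega$ at $z_0$. Write $\omega=\omega^0+\delta$, so that $\Omega=\Omega^0+\sum_a\delta_aP_a$. The $j$-th term of \eqref{eq:neumann} contains $j+1$ factors $\Omega$, which we number $0,\dots,j$. For $Q\subset\{0,\dots,j\}$ and $\alpha\in\{1,\dots,k\}^Q$, let $A_{j,Q,\alpha}$ be the matrix obtained from $(\Omega\Phi)^j(\Omega F)$ by replacing factor number $l$ with $P_{\alpha_l}$ if $l\in Q$, and with $\Omega^0$ otherwise. Then
\[
T_\omega=\sum_{j\ge0}(-1)^j\sum_Q\sum_\alpha\Big(\prod_{l\in Q}\delta_{\alpha_l}\Big)A_{j,Q,\alpha}.
\]
The matrices $A_{j,Q,\alpha}$ are deterministic and positive semidefinite. Summing over $\alpha$ replaces each $P_{\alpha_l}$ by $I$, so $\|\sum_\alpha GA_{j,Q,\alpha}G\|\le Cq^j$ by Lemma \ref{lem:contr}. If positive semidefinite matrices have sum at most $\Lambda I$, then their squares have sum at most $\Lambda^2I$. Lemma \ref{lem:var} and \eqref{eq:R} therefore show that
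\[
Z_{j,Q}=\Big(\sum_\alpha\|\Delta(GA_{j,Q,\alpha}G)\|_F^2\Big)^{1/2}\qquad\text{satisfies}\qquad(\E Z_{j,Q}^2)^{1/2}\le Cq^j\eta .
\]
By the Cauchy--Schwarz inequality in $\alpha$, for all $\omega\in[0,1]^k$ with $\|\delta\|\le\delta_0$ simultaneously,
\[
\|\Delta(GT_\omega G)\|_F\le Z:=\sum_{j,Q}\delta_0^{|Q|}Z_{j,Q},
\qquad
(\E Z^2)^{1/2}\le C\eta\sum_{j\ge0}q^j(1+\delta_0)^{j+1}\le C\eta .
\]
Finally, $z\mapsto G(z)T_\omega(z)G(z)$ is $C$-Lipschitz on $J$, and $\|\Delta(A)\|\le2\|A\|$. Thus \eqref{eq:reduce}, \eqref{eq:xi} and \eqref{eq:close} give $|\wh w^{\,\tau}-\wopt|\le C(\tau+Z)$ on $\cE'$. Since $\PP(Z>\tau)\le C\eta^2/\tau^2$, the theorem follows. \qed

\section{Proof of Theorem \ref{th:count}}\label{sec:pcount}

\subsection{Proof of part a)}
We first recall the construction of \cite{ABI}. Given $k$ blocks, choose $p$ with $k\le2^p<2k$ and distinct labels $x_1,\dots,x_k$ in the field $\mathbb F_{2^p}$. Put
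\[
s_a=(-1)^{\ell_1(x_a)+\ell_2(x_a^3)},
\]
where $\ell_1,\ell_2$ range over the $\mathbb F_2$-linear functionals on the field. These patterns form a group of order at most $4k^2$. Two distinct labels have nonzero sum. If four distinct labels $x,x',x'',x'''$ have sum zero, then their cubes have sum $(x+x')(x'+x'')(x''+x)\ne0$. So this is a block sign group.

Apply Theorem \ref{th:few} with $r=\wh r=1$, $\gamma=2$ and $\theta_1\le4$, and let $C_1\ge1$ be its constant. The event $\cE$ holds almost surely, because $\theta\ge3$ and $\|X\|\le1$. Put
\[
\tau=\eps/C_1,\qquad\eta=\tau/\sqrt{10C_1},\qquad l=\lceil4\mu/\eta^2\rceil .
\]
If $n\ge l$, split the rows into $l$ blocks of size at most $2n/l$, and the columns into $l$ blocks of size at most $2m/l$. For an admissible signal write $u=u'+u''$, with $\|u'\|_\infty^2\le\mu/n$ and $\|u''\|\le\eps$. A row block has energy $e_a\le\eta^2+2\|P_au''\|^2$, and the same argument applies to columns. Thus $\sum_a(e_a-\eta^2)_+\le4\eps^2\le\eta$ for small $\eps$. Theorem \ref{th:few} now yields \eqref{eq:obs}, for a group of order at most $16l^2=O(\mu^2\eps^{-4})$. \qed

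\subsection{Two lemmas}
In the rest of the paper all constants are absolute. For a compact group $\Gamma'\subset O(n)$ and a unit vector $u\in\R^n$, put
\[
\mathcal V={\rm span}\{guu^Tg^T:g\in\Gamma'\},\qquad b(\Gamma',u)=\|\E_g\,guu^Tg^T\|\cdot\dim\mathcal V .
\]
The first lemma constructs an invariant random matrix that conceals a shift in the direction $uu^T$.

\begin{lemma}\label{lem:hide}
There is a random symmetric matrix $Z$ with $\|Z\|<1$, whose law is invariant under conjugation by $\Gamma'$, such that for all $t>0$ the total variation distance satisfies
\[
d_{\rm TV}(Z,\ Z+tuu^T)\le Ct\sqrt{2+b(\Gamma',u)} .
\]
\end{lemma}

\begin{proof}
Let $\beta=2+b(\Gamma',u)$. Give $Z$ the density $p$ on $\mathcal V$ proportional to $\det(I-Z^2)^\beta\mathbf 1_{\{\|Z\|<1\}}$. Conjugation by $\Gamma'$ is an isometry of $\mathcal V$ that preserves $p$. The vector field $Zp(Z)$ is Lipschitz and compactly supported, so its divergence has integral zero. This says that
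\[
\dim\mathcal V=2\beta\,\E\Tr A,\qquad\text{where }A=Z^2(I-Z^2)^{-1}\succeq0 .
\]
By invariance,
\[
\E\,u^TAu=\E\Tr\big(A\;\E_g\,guu^Tg^T\big)\le\frac{b(\Gamma',u)}{2\beta}\le\frac12 .
\]
The positive numbers $a_\pm=u^T(I\pm Z)^{-1}u$ therefore satisfy $\E(a_++a_-)=2+2\,\E\,u^TAu\le3$.

On the line $\{Z+xuu^T:x\in\R\}$, the density is proportional to $[(1+xa_+)(1-xa_-)]^\beta$ for $-1/a_+<x<1/a_-$, and vanishes elsewhere. The conditional law on this line is thus a symmetric beta law on an interval of length
\[
\ell=\frac1{a_+}+\frac1{a_-}\ge\frac4{a_++a_-}.
\]
Its density is unimodal and at most $C\sqrt\beta/\ell$. Shifting a unimodal density by $t$ moves it by at most $t$ times its maximum in total variation. Averaging over the lines gives the bound $Ct\sqrt\beta\,\E(1/\ell)\le Ct\sqrt\beta$.
\end{proof}

The second lemma finds a low-coherence direction in which $b$ is small. We use three standard Gaussian facts.
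\begin{enumerate}
\item[(i)] A $p\times p'$ matrix of independent standard Gaussians has expected norm at most $\sqrt p+\sqrt{p'}$ \cite{DS}.
\item[(ii)] $\PP(\chi_p^2\le p/2)\le e^{-p/16}$, by the Chernoff bound.
\item[(iii)] For a centered Gaussian vector $x$, a symmetric convex set $K$ and a linear functional $f$, we have $\PP(x\in K,\,|f(x)|\le1)\ge\PP(x\in K)\,\PP(|f(x)|\le1)$ \cite{K,Si}.
\end{enumerate}
Using (iii) to find vectors with bounded entries is an idea of Gluskin \cite{G}.

\begin{lemma}\label{lem:direction}
Let $\Gamma_1\subset O(n)$ be compact and $B=\min(|\Gamma_1|^{1/2},n)$. There are a unit vector $u$ with $\|u\|_\infty\le200/\sqrt n$ and a compact group $\Gamma'$, with $\Gamma_1\subset\Gamma'\subset O(n)$, such that $b(\Gamma',u)\le CB$.
\end{lemma}

\begin{proof}
If $u$ lies in a $\Gamma_1$-invariant subspace $U$, then $\Gamma'=O(U)\times O(U^\perp)$ contains $\Gamma_1$ and
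\begin{equation}\label{eq:iso}
b(\Gamma',u)\le(\dim U)^{-1}(\dim U)^2=\dim U .
\end{equation}
This settles the case $B=n$, with $U=\R^n$ and $u$ constant.

Suppose now that $|\Gamma_1|=B^2<n^2$. Decompose $\R^n$ into its real isotypic components. Let the irreducible representation $\pi$ have dimension $d_\pi$ and multiplicity $m_\pi\ge1$, so that $\sum_\pi d_\pi m_\pi=n$. We identify a vector $x$ isometrically with a family of $d_\pi\times m_\pi$ matrices $x_\pi$, on which $g$ acts by left multiplication with $\pi(g)$. Call $\pi$ \emph{heavy} if $m_\pi/d_\pi\ge n/B$, and \emph{light} otherwise. The components of one of these two kinds span a subspace $U_0$ of dimension at least $n/2$.

Let $x$ be a standard Gaussian vector in $U_0$. Consider the conditions
\[
|x_j|\le100\quad(j\le n),\qquad\|x_\pi\|\le200\sqrt{d_\pi n/B}\quad(\pi\text{ light}).
\]
Each has probability at least $0.99$, by Markov's inequality and (i). The $x_\pi$ are independent and there are at most $n$ of them. By (iii), all the conditions hold together with probability at least $0.99^{2n}>e^{-n/32}$. By (ii), some $x\in U_0$ satisfies them and has $\|x\|\ge\sqrt n/2$. Take $u=x/\|x\|$.

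If $U_0$ is the heavy part, the orbit of $u$ spans a space of dimension at most
\[
\sum_{\pi\text{ heavy}}d_\pi^2\le\frac Bn\sum_\pi d_\pi m_\pi=B,
\]
and \eqref{eq:iso} applies.

If $U_0$ is the light part, take $\Gamma'=\Gamma_1$, so that $\dim\mathcal V\le B^2$. The complexification of $\pi$ is either irreducible or a sum of two irreducibles of dimension $d_\pi/2$. Schur's orthogonality relations thus give $\E_g\langle A,\pi(g)\rangle^2\le4\|A\|_F^2/d_\pi$, and matrix coefficients of different $\pi$ are orthogonal. For every unit vector $y$ it follows that
\[
\E_g(y^Tgu)^2\le\sum_\pi\frac4{d_\pi}\|y_\pi u_\pi^T\|_F^2\le\max_\pi\frac{4\|u_\pi\|^2}{d_\pi}\le\frac CB .
\]
Hence $b(\Gamma_1,u)\le CB$.
\end{proof}

\subsection{Proof of part b)}
Let $\mu_0=200^2$, and suppose that $\wh w$ satisfies \eqref{eq:obs}. Take $B$, $u$ and $\Gamma'$ from Lemma \ref{lem:direction}, and $Z$ from Lemma \ref{lem:hide}. Let $X_0\in\R^{n\times m}$ and $\zeta\in\R^m$ have independent $\mathcal N(0,1/m)$ entries, with $Z$, $X_0$ and $\zeta$ independent. Put
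\[
X=\alpha(2I+Z)^{1/2}X_0 .
\]
By (i), we can fix an absolute constant $\alpha\in(0,1)$ such that $\PP(\|X\|>1)\le0.01$. The law of $X$ is invariant under $\Gamma'\times O(m)$, which contains $\Gamma$. So is the law of $X\mathbf 1_{\{\|X\|\le1\}}$. Consequently \eqref{eq:obs} holds for the noise $X$ with $0.11$ in place of $1/10$.

Let $v=(1,\dots,1)^T/\sqrt m$ and $t=K\eps$, where the absolute constant $K$ is chosen below. We compare the two signals and observations
\[
S=\tfrac72uv^T,\qquad S'=S+\alpha\sqrt t\,u\zeta^T,\qquad Y=S+X,\qquad Y'=S'+X .
\]

\emph{The observations are close in law.} Given $Z$, the columns of $Y-S$ are independent centered Gaussians with covariance $\alpha^2(2I+Z)/m$. The same is true of $Y'-S$, with $Z+tuu^T$ in place of $Z$. By the two lemmas,
\begin{equation}\label{eq:tv}
d_{\rm TV}(Y,Y')\le Ct\sqrt B .
\end{equation}

\emph{The second signal is admissible with high probability.} Write $S'=ux^T$ with $x=\frac72v+\alpha\sqrt t\zeta$. By Markov's inequality, $\|x\|\in[3,4]$ except with probability at most $4t$. Let $\zeta''$ retain those entries of $\zeta$ for which $t\zeta_j^2>1/m$. Then
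\[
\E\,t\|\zeta''\|^2\le\sum_jt^3m^2\,\E\zeta_j^6=15t^3 .
\]
When $\|x\|\ge3$, the vector $x/\|x\|$ is within distance $\sqrt t\|\zeta''\|$ of a vector whose entries are at most $1.5/\sqrt m$ in absolute value. Thus $S'$ fails to be $\eps$-admissible with probability at most $4t+15t^3/\eps^2$. This is at most $0.01$ once $\eps_0$ is small in terms of $K$.

\emph{The oracle weights differ.} Let $\wh u',\wh v'$ be the leading singular vectors of $Y'$, and put $w=\wh u'^{\,T}S\wh v'$ and $w'=\wh u'^{\,T}S'\wh v'$. Then
\[
w'-w=\wh u'^{\,T}(Y'-Y)\wh v'\ge\|Y'\|-\|Y\| .
\]
Let $\wh u,\wh v$ be the leading singular vectors of $Y$. They are independent of $\zeta$, and
\[
\|Y'\|^2\ge\|Y'^{\,T}\wh u\|^2=\|Y\|^2+2\alpha\sqrt t\,\|Y\|(u^T\wh u)(\wh v^T\zeta)+\alpha^2t\,(u^T\wh u)^2\|\zeta\|^2 .
\]
By the symmetry of $\zeta$, the middle term is nonnegative with probability at least $1/2$. If $\|X\|\le1$, then $\frac52\le\|Y\|\le\frac72|u^T\wh u|+1$, so $|u^T\wh u|\ge3/7$. If also $S'$ is admissible, then $\|Y\|+\|Y'\|\le10$. Finally, $\|\zeta\|^2$ exceeds a positive absolute constant with probability at least $0.99$, for every $m$. Hence there is an absolute constant $c_1>0$, not depending on $K$, such that
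\[
\PP(w'-w\ge c_1t)\ge0.47 .
\]
Choose $K=3/c_1$, so that $c_1t=3\eps$.

\emph{Conclusion.} The guarantee for the signal $S$, transferred from $Y$ to $Y'$ by \eqref{eq:tv}, gives
\[
\PP(|\wh w(Y')-w|>\eps)\le0.11+Ct\sqrt B .
\]
The guarantee for the signal $S'$, applied conditionally on $\zeta$, gives
\[
\PP(|\wh w(Y')-w'|>\eps)\le0.12 .
\]
Whenever $w'-w\ge3\eps$, at least one of these two events occurs. Therefore $0.47\le0.23+CK\eps\sqrt B$, which means that
\[
\min(|\Gamma_1|^{1/2},\,n)=B\ge c\,\eps^{-2}.
\]
This proves part b). \qed

\end{document}
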